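\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Distributed Optimization via Optimal Control:\\ The Sharp Price of Causality and Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the optimal control formulation of distributed optimization, in which a trajectory pays for its accumulated objective gap and its control energy. The optimal control depends on future gradients. We determine how much of its performance an implementable law can keep on every convex objective and from every initial state. In continuous time, the best possible cost ratio is exactly $\sqrt2$. It is attained by the distributed gradient law with gain $2t$, and by no other gain schedule. In discrete time, let $\rho$ be the smoothness constant relative to the control weight. An algorithm with one gradient and one neighbor exchange per stage achieves the ratio $\sqrt{2+8\rho}$, regardless of the dimension, the network and the condition number. The best possible ratio tends to $\sqrt2$ as $\rho\to0$ and is asymptotic to $\sqrt{3\rho}$ as $\rho\to\infty$, even if derivatives of all orders are available. Finally, for quadratic objectives and one exchange per stage, the best ratio over all networks equals $\pi/(2\arctan(2/\sqrt\rho))$ for every $\rho$.
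\end{abstract}

\section{INTRODUCTION}
Let $n$ agents, each holding a convex function $f_i:\mathbb R^p\to\mathbb R$ and talking only to its neighbors, seek a solution of
\begin{equation}\label{orig}
\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y).
\end{equation}
Xu, Guo, Lu and Zhang \cite{xu} approach \eqref{orig} through optimal control. They replace the sum by a penalty function $F$, regard the update $u_k=x_{k+1}-x_k$ as a control, and minimize $\sum_k[F(x_k)+\frac12u_k^TRu_k]$. The optimal control is a sum of gradients at states that have not yet been visited. Several approximations turn it into the DOBOC algorithm, which takes $k+1$ inner steps at stage $k$. Related algorithms appear in \cite{zhang,wang}. These works analyze convergence, but do not bound how much of the control objective is lost in the approximations. This leaves open the question on which the approach rests: can any causal, distributed law be nearly optimal for the control problem?

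Several lines of work come close to this question. For changing $m$-strongly convex costs with quadratic switching cost, the best competitive ratio is of order $m^{-1/2}$ \cite{goel}. With gradient information about past $L$-smooth costs, the ratio $4(L+5)+16(L+5)/m$ is achieved in \cite{senapati}. These guarantees also cover a fixed cost, but they diverge as $m\to0$. Competitive ratios for linear quadratic design with limited model information were studied in \cite{langbort}. Controllers with a large communication radius are nearly optimal under uniform stabilizability and detectability \cite{shin}. A noncausal minimum-time benchmark for first-order methods is proposed in \cite{mudrik} and is attained causally on quadratics. To our knowledge, no earlier result compares a causal law with the optimum of the above control problem uniformly over convex objectives.

We answer the question affirmatively and identify the sharp constants. In continuous time, causality costs exactly the factor $\sqrt2$ (Theorem~\ref{T1}). Only one gain schedule attains it (Theorem~\ref{T2}). This schedule is the small-step limit of a suitably tuned DOBOC, and it converges superlinearly under strong convexity. In discrete time, we find the best ratio within a factor less than two for all parameters, and exactly in both limiting regimes (Theorems~\ref{T3} and~\ref{T4}). For quadratic objectives, we find the exact loss due to neighbor communication (Theorem~\ref{T5}). All our algorithms use only gradients, whereas the lower bounds allow much more information.

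Section~\ref{s2} defines the cost ratios. Section~\ref{s3} constructs the algorithms, Section~\ref{s4} proves the upper and lower bounds, and Section~\ref{s5} concludes.

\textbf{Notation:} $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Euclidean inner product and norm; $s^+=\max\{s,0\}$; $\|a\|_2^2=\sum_k\|a_k\|^2$ for a sequence of vectors; $\mathcal T_k$ is the Chebyshev polynomial, $\mathcal T_k(\cos\theta)=\cos k\theta$. Vectors with index $-1$ are zero unless defined otherwise.

\section{PROBLEM FORMULATION}\label{s2}
The agents form an undirected graph with a symmetric, doubly stochastic weight matrix $W=(w_{ij})$ and neighbor sets $\mathcal N_i$. As in \cite{xu,mokhtari}, for $\lambda>0$ and $x=(x^1,\dots,x^n)\in\mathbb R^{np}$ let
\begin{equation}\label{pen}
F(x)=\sum_{i=1}^nf_i(x^i)+\frac1{2\lambda}x^T(I-W\otimes I)x .
\end{equation}
Agent $i$ obtains its block of $\nabla F(x)$ from one exchange with its neighbors. The case $n=1$ gives a general objective $F$. The control weight is $R=\operatorname{diag}(R_1,\dots,R_n)\succ0$.

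\begin{assumption}\label{A1}
$F$ is convex and differentiable, attains its minimum at some $x_*$, and $\frac\rho2x^TRx-F(x)$ is convex for a given $\rho>0$.
\end{assumption}
If each $\nabla f_i$ is $M$-Lipschitz and $R=\kappa I$, one may take $\rho=[M+2(1-\min_iw_{ii})/\lambda]/\kappa$. Strong convexity is not assumed.

Put $\bar F=F-F(x_*)$. For the system $x_{k+1}=x_k+u_k$ with $x_0$ given, define
\begin{equation}\label{ocp}
J_N=\sum_{k=0}^{N}\Big[\bar F(x_k)+\frac12u_k^TRu_k\Big]+\bar F(x_{N+1}),\qquad V_N=\inf_uJ_N .
\end{equation}
For $N=\infty$ the terminal term is omitted. This is the control problem of \cite{xu}, with the constant that no control can affect removed. For finite $N$ its solution satisfies the noncausal relation
\begin{equation}\label{noncausal}
u_k=-R^{-1}\sum_{t=k+1}^{N+1}\nabla F(x_t).
\end{equation}
A law is \emph{$C$-competitive} if $J_N\le CV_N$ for every admissible problem, in every dimension and from every $x_0$. We consider two classes of deterministic laws. Both may know $W,\lambda,R,\rho,N$ and $x_0$.
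\begin{itemize}
\item A \emph{causal law} determines $u_k$ from the germs of $F$ at $x_0,\dots,x_k$, that is, from $F$ on arbitrarily small neighborhoods of the visited states. It may use derivatives of every order and unlimited communication. Newton's method and DOBOC are causal laws. Let $C(\rho)$ be the infimum of their competitive ratios for $N=\infty$.
\item In a \emph{one-hop protocol}, agent $i$ knows all of $f_i$. At each stage it exchanges arbitrary messages with its neighbors once and then chooses $u_k^i$. Let $C_{\rm q}(\rho)$ be the infimum of the competitive ratios for $N=\infty$, over all networks and convex quadratic $f_i$ satisfying Assumption~\ref{A1}.
\end{itemize}
The substitution $x\mapsto R^{1/2}x$ reduces the analysis to $R=I$ and a $\rho$-Lipschitz gradient. We assume this from now on. In the original variables, the algorithms use $R^{-1}\nabla F$ in place of $\nabla F$.

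The continuous-time version of \eqref{ocp} is
\begin{equation}\label{ct}
J(x)=\int_0^\infty\Big[\bar F(x(t))+\frac12\|\dot x(t)\|^2\Big]dt,\qquad V=\inf_{x(0)=x_0}J(x),
\end{equation}
over locally absolutely continuous paths. Here a causal law assigns a path to each convex $F$ with Lipschitz gradient, so that changing $F$ outside a neighborhood of $x([0,t])$ does not change the path on $[0,t]$. Its ratio is measured over all such $F$ that have a minimizer.

\section{DISTRIBUTED METHODS WITH GUARANTEED CONTROL COST}\label{s3}
This section presents the control laws. Write $g_k=\nabla F(x_k)$ and $\eta=1/\rho$. Each discrete law below combines observed gradients with fixed scalar coefficients. It is therefore both a causal law and a one-hop protocol.

\subsection{Algorithm Development}
In continuous time we use the linearly growing gain
\begin{equation}\label{flow}
\dot x(t)=-\delta t\,\nabla F(x(t)),\qquad\delta>0 .
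\end{equation}

\begin{remark}\label{R1}
With step size $s$, DOBOC applies $u_k=-s\sum_{l=0}^k(I-s\nabla^2F(x_k))^lg_k$. Take a sampling period $h$, $R=h^{-2}I$, $s=\delta h^2$ and $t=kh$. Then $hJ_N$ is a Riemann sum for \eqref{ct}, and $u_k=-h\delta t\,g_k+O(h^2)$ on bounded time intervals. Thus DOBOC is a discretization of \eqref{flow}. In \cite{xu}, $s$ stands for $(R+\nabla^2F)^{-1}$, which suggests $\delta=1$. The optimal value turns out to be $\delta=2$.
\end{remark}

A single gradient step with a growing gain is eventually unstable. We therefore apply the gain to an auxiliary state $z_k$ and let $x_k$ follow it:
\begin{align}
(k+\alpha)x_k&=k(x_{k-1}-\eta g_{k-1})+\alpha z_k,\label{avg}\\
z_{k+1}&=z_k-\delta(k+1)g_k,\qquad z_0=x_0,\label{zrec}
\end{align}
where $\alpha=3+\frac1{2\rho}$ and $\delta=\frac\eta\alpha=\frac2{1+6\rho}$. Eliminating $z_k$ gives
\begin{equation}\label{urec}
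(k+1+\alpha)u_k=k(u_{k-1}+\eta g_{k-1})-2(k+1)\eta g_k .
\end{equation}
On a finite horizon the agents stop moving at a prescribed stage $K$. We call the resulting method distributed competitive optimal control (DCOC).

\begin{algorithm}[H]
\caption{DCOC.}
\begin{algorithmic}[1]
\STATE Initialization: $K=\lfloor(N+3)/(1+\delta/2)\rfloor$, or $K=\infty$ if $N=\infty$.
\FOR{$k=0,1,\dots,\min\{K-1,N\}$}
\STATE Agent $i$ exchanges $x_k^i$ with its neighbors.
\STATE $g_k^i=R_i^{-1}\big[\nabla f_i(x_k^i)+\frac1\lambda\sum_{j\in\mathcal N_i}w_{ij}(x_k^i-x_k^j)\big]$.
\STATE $u_k^i=\big[2\rho k\,u_{k-1}^i+2k\,g_{k-1}^i-4(k+1)g_k^i\big]\big/\big[2\rho(k+4)+1\big]$.
\STATE $x_{k+1}^i=x_k^i+u_k^i$.
\ENDFOR
\STATE All remaining controls are zero.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Time-scaled gradient flows and their averages are known sources of acceleration \cite{attouch}, and \eqref{avg}--\eqref{zrec} is a method of Nesterov type \cite{nesterov}. What is new here is the tuning and the comparison with the optimal control.
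\end{remark}

\subsection{Two Variants of DCOC}
Both variants are for $N=\infty$. The first, DCOC-S, is for stiff problems, with $\rho\ge\rho_0:=40000$. It uses \eqref{avg} with $\alpha=3$ and
\begin{equation}\label{stiff}
z_k=x_0-\delta\sum_{l<k}q_{lk}g_l,\qquad q_{lk}=(2+\epsilon)t_l-\frac{2t_l^2}{3t_k}\quad(l\le k),
\end{equation}
where $t_k=k+\frac12$, $\epsilon=\rho_0/\rho$ and $\delta=2\eta/(4+3\epsilon)$.

The second, DCOC-Q, is for quadratic problems. Put $\vartheta=\arctan(2/\sqrt\rho)$ and
\begin{equation}\label{poly}
P_k(\mu)=\frac1\vartheta\int_0^{2/\sqrt\rho}\mathcal T_k\Big(1-\frac{\mu\xi^2}2\Big)\frac{d\xi}{1+\xi^2}.
\end{equation}
The polynomial $P_k$ has degree exactly $k$, and $P_k(0)=1$. Hence there are unique numbers $c_{kj}$, depending only on $\rho$, such that $P_k-P_{k+1}=\mu\sum_{j\le k}c_{kj}P_j$. DCOC-Q applies $u_k=-\sum_{j\le k}c_{kj}g_j$. Formula \eqref{poly} averages discrete waves of different speeds. The use of Chebyshev polynomials as waves with finite propagation speed is classical; see \cite{carne}.

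\section{COMPETITIVE ANALYSIS}\label{s4}
We treat continuous time first, then discrete time, and finally quadratic problems on networks.

\subsection{Continuous Time}
The hard objectives are scalar ramps, with $x_0=0$. For $a>0$, let $F_a(x)=-x$ for $x\le a$, and continue it with derivative $\min\{0,-1+\rho(x-a)\}$. With $a'=a+1/\rho$,
\[
(a-x)^+\le\bar F_a(x)\le(a'-x)^+ .
\]
Following $\dot x=\sqrt{2(a'-x)}$, or sampling this path at integer times, gives
\begin{equation}\label{rampV}
V\le\tfrac{2\sqrt2}3(a')^{3/2},\qquad V_\infty\le\tfrac{2\sqrt2}3(a')^{3/2}+a' .
\end{equation}
A causal law learns nothing about $a$ before reaching it. The next lemma bounds the resulting cost.

\begin{lemma}\label{L1}
Let $\xi:[0,\infty)\to\mathbb R$ be locally absolutely continuous with $\xi(0)=0$. Let $T(a)\le\infty$ be the first time it reaches $a$, and put $I(a)=\int_0^{T(a)}(a-\xi+\frac12\dot\xi^2)dt$. Then $\limsup_{a\to\infty}a^{-3/2}I(a)\ge4/3$.
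\end{lemma}
\begin{proof}
Otherwise, since $I$ is nondecreasing, $I(a)\le c(1+a)^{3/2}+c'$ for all $a$, with $c<4/3$. Let $\zeta(t)=\max_{s\le t}\xi(s)$. Then $0\le\dot\zeta\le|\dot\xi|$ almost everywhere, and $\zeta\to\infty$ because $I$ is finite. Moreover,
$I(a)\ge\int_{\{\zeta<a\}}(a-\zeta+\frac12\dot\zeta^2)dt$.
Integrate against the probability density $q(1+a)^{-q-1}$ with $q>3/2$:
\begin{align*}
\frac{cq}{q-3/2}+c'&\ge\int_0^\infty\Big[\frac{(1+\zeta)^{1-q}}{q-1}+\frac12(1+\zeta)^{-q}\dot\zeta^2\Big]dt\\
&\ge\sqrt{\frac2{q-1}}\int_0^\infty(1+\zeta)^{\frac12-q}\dot\zeta\,dt=\sqrt{\frac2{q-1}}\,\frac1{q-3/2}.
\end{align*}
Multiplying by $q-3/2$ and letting $q\downarrow3/2$ gives $c\ge4/3$, a contradiction.
\end{proof}

\begin{theorem}\label{T1}
The law \eqref{flow} satisfies $J\le\frac{2+\delta}{2\sqrt\delta}V$. In particular, $\dot x=-2t\nabla F(x)$ is $\sqrt2$-competitive. No causal law has a smaller ratio, even in dimension one.
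\end{theorem}
\begin{proof}
Let $X$ be any path from $x_0$ with finite cost. Put $y(t)=X(\sqrt\delta\,t)$ and $e=x-y$. By convexity and completion of the square,
\[
\frac d{dt}\frac{\|e\|^2}{2\delta t}=-\ip{\nabla F(x)}e-\frac{\ip{\dot y}e}{\delta t}-\frac{\|e\|^2}{2\delta t^2}
\le\bar F(y)-\bar F(x)+\frac{\|\dot y\|^2}{2\delta}.
\]
Also $\|e(t)\|^2/t\le\int_0^t\|\dot e\|^2\to0$ as $t\to0$. Integration yields
\[
\int_0^\infty\bar F(x)dt\le\int_0^\infty\Big[\bar F(y)+\frac{\|\dot y\|^2}{2\delta}\Big]dt=\frac{J(X)}{\sqrt\delta}.
\]
Since $\frac12\|\dot x\|^2=-\frac{\delta t}2\frac d{dt}\bar F(x)$, integration by parts gives $\int_0^\infty\frac12\|\dot x\|^2\le\frac\delta2\int_0^\infty\bar F(x)$. This proves the upper bound.

For the lower bound, let $\xi$ be the path of a causal law on $F(x)=-x$. Its path on $F_a$ agrees with $\xi$ before $T(a)$, so its cost is at least $I(a)$. By Lemma~\ref{L1} and \eqref{rampV}, its ratio is at least $\frac43\big/\frac{2\sqrt2}3=\sqrt2$.
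\end{proof}

The following theorem shows that optimality determines the gain.

\begin{theorem}\label{T2}
Let $\gamma$ be continuous on $[0,\infty)$ and positive on $(0,\infty)$. If $\dot x=-\gamma(t)\nabla F(x)$ is $\sqrt2$-competitive, then $\gamma(t)=2t$ for all $t$.
\end{theorem}
\begin{proof}
Take $\xi(t)=\int_0^t\gamma$ and define $T,I$ as in Lemma~\ref{L1}. Letting $\rho\to\infty$ in \eqref{rampV} gives $I(a)\le\frac43a^{3/2}$ for every $a>0$. In particular $\xi\to\infty$. Define
\[
A=a^{-3/2}I(a),\qquad B=a^{-1/2}T(a),\qquad\omega=\frac{\gamma(T(a))}{2\sqrt a},\qquad D=\omega+\frac1\omega-2\ge0 .
\]
Then $A\le4/3$, and $B$ is bounded because $aT(a)\le I(2a)$. From $T'=1/\gamma(T)$ and $I'=T+\gamma(T)/2$ we obtain
\[
a(A+2B)'=D+\tfrac32\big(\tfrac43-A\big).
\]
Thus $A+2B$ is bounded and nondecreasing, and both $D$ and $\frac43-A$ are integrable on $(0,\infty)$ with respect to $da/a$.

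For each $\epsilon>0$ there is $c_\epsilon$ with $|1/\omega-1|\le\epsilon+c_\epsilon D$. Since $B(a)=\int_0^a\frac{ds}{2\omega(s)\sqrt{as}}$,
\[
|B(a)-1|\le\epsilon+\frac{c_\epsilon}2\int_0^aD(s)\sqrt{\frac sa}\,\frac{ds}s .
\]
By dominated convergence, $B\to1$ both as $a\to0$ and as $a\to\infty$. Hence $A$ has limits at both ends, and integrability forces both to be $4/3$. The monotone function $A+2B$ is therefore constant. So $\omega\equiv1$, $T(a)=\sqrt a$ and $\gamma(t)=2t$.
\end{proof}

\begin{remark}
If $F$ is $m$-strongly convex, the optimal gain gives $\|x(t)-x_*\|\le e^{-mt^2}\|x_0-x_*\|$. The noncausal optimum need not be superlinear: for $F=mx^2/2$ it is $e^{-\sqrt m\,t}x_0$. Among gain schedules, the superlinear behavior found in \cite{xu} is thus forced by optimality under causal information.
\end{remark}

\subsection{Discrete Time}
Assumption~\ref{A1} holds from now on. We use the standard inequality \cite[Theorem 2.1.5]{nesterov}
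\[
F(x)\le F(y)+\ip{\nabla F(x)}{x-y}-\tfrac\eta2\|\nabla F(x)-\nabla F(y)\|^2 .
\]
With $E_k=\bar F(x_k)$ and $v_k=u_k+\eta g_k$, it gives $E_k\ge\frac\eta2\|g_k\|^2$ and
\begin{equation}\label{step}
E_k-E_{k-1}\le\ip{g_k}{v_{k-1}}-\tfrac\eta2\big(\|g_k\|^2+\|g_{k-1}\|^2\big).
\end{equation}
Write $S_K=\sum_{k<K}E_k$. The first lemma reduces the state cost to a linear expression. It follows the ideas of online-to-batch conversion \cite{cutkosky} and of the optimized gradient method \cite{kim}, but allows a moving comparison point.

\begin{lemma}\label{L2}
Suppose that \eqref{avg} holds with $\alpha>1$. For any points $y_k$ and any $K\ge1$,
\[
(\alpha-1)S_K\le\alpha\sum_{k<K}\big[\bar F(y_k)+\ip{g_k}{z_k-y_k}\big]-\eta\sum_{k<K}\big(k+\tfrac12\big)\|g_k\|^2 .
\]
\end{lemma}
\begin{proof}
Equation \eqref{avg} says that $\alpha z_k=\alpha x_k+kv_{k-1}$. Add $k$ times \eqref{step} to $\alpha$ times $E_k\le\bar F(y_k)+\ip{g_k}{x_k-y_k}$, and sum over $k<K$. The left side is $(\alpha-1)S_K+KE_{K-1}$. The right side is the claimed bound plus $\frac{K\eta}2\|g_{K-1}\|^2$, and this last term is at most $KE_{K-1}$.
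\end{proof}

The second lemma bounds the control energy by the state cost.

\begin{lemma}\label{L3}
For the recursion \eqref{urec} and any $K\ge1$,
\[
\frac12\sum_{k<K}\|u_k\|^2\le\frac\delta2\big[S_K+E_0-(K+1)E_K\big].
\]
\end{lemma}
\begin{proof}
Let $d_k=v_{k-1}-\eta g_k$. Then \eqref{urec} reads $(k+2)v_k=kd_k-(\alpha-1)u_k$. Since $\eta g_k=v_k-u_k$,
\begin{equation}\label{id}
(k+2)\big(\|\eta g_k\|^2-\|v_k\|^2\big)=(k+2\alpha)\|u_k\|^2-2k\ip{u_k}{d_k}\ge2\alpha\|u_k\|^2-k\|d_k\|^2 .
\end{equation}
Inequality \eqref{step} is equivalent to $2\eta(E_k-E_{k-1})\le\|v_{k-1}\|^2-\|\eta g_{k-1}\|^2-\|d_k\|^2$. Multiply it by $k+1$, sum over $1\le k\le K$, and apply \eqref{id}. Each $\|d_k\|^2$ then has a nonpositive coefficient, so
\[
2\eta\big[(K+1)E_K-S_K-E_0\big]\le-2\alpha\sum_{k<K}\|u_k\|^2 .
\]
The claim follows from $\delta=\eta/\alpha$.
\end{proof}

The third lemma describes the optimal trajectory. For finite $N$, put $\phi_j(\tau)=\min\{1,(j+1-\tau)^+\}$ for $0\le j\le N$, and $\phi_{N+1}\equiv1$.

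\begin{lemma}\label{L4}
There are a path $X$ with $X(0)=x_0$ and numbers $\beta_0,\dots,\beta_{N+1}\ge0$ such that
\[
\bar F(X(\tau))\le\sum_j\beta_j\phi_j(\tau),\qquad\sum_j\beta_j=E_0,\qquad V_N=\sum_j(j+1)\beta_j+\frac12\int_0^\infty\|\dot X\|^2 .
\]
\end{lemma}
\begin{proof}
By coercivity in $u$, an optimal trajectory $(\hat x_k,\hat u_k)$ exists. Extend it by zero controls, and let $X$ be its piecewise linear interpolant. By \eqref{noncausal}, $\hat u_k-\hat u_{k-1}=\nabla F(\hat x_k)$ for $1\le k\le N+1$. For these $k$, convexity gives
\[
F(\hat x_{k+1})-2F(\hat x_k)+F(\hat x_{k-1})\ge\|\nabla F(\hat x_k)\|^2\ge0 .
\]
Since $\hat x_{N+2}=\hat x_{N+1}$, the values $F(\hat x_k)$ are nonincreasing. Take $\beta_j=F(\hat x_j)-F(\hat x_{j+1})$ for $j\le N$, and $\beta_{N+1}=\bar F(\hat x_{N+1})$. Then $\sum_j\beta_j\phi_j$ is the linear interpolant of $\bar F(\hat x_k)$, and all three claims follow.
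\end{proof}

\begin{theorem}\label{T3}
For every horizon $3\le N\le\infty$ and every $x_0$, DCOC satisfies $J_N\le\sqrt{2+8\rho}\;V_N$.
\end{theorem}
\begin{proof}
Let $N$ be finite. Put $r=\sqrt\delta$, $b=(1+\frac\delta2)\frac\alpha{\alpha-1}$ and $\Gamma=b/r$. By the arithmetic-geometric mean inequality,
\begin{equation}\label{Gam}
\Gamma\ge\frac{\sqrt2\,\alpha}{\alpha-1},\qquad\Gamma^2=\frac{2(1+3\rho)^2(1+6\rho)}{(1+4\rho)^2}\le2(1+4\rho).
\end{equation}
The stopping stage satisfies $K\le N+2$ and $(K+1)(1+\frac\delta2)>N+3$. If $K=N+2$, continue \eqref{urec} for one more step to define $x_K$. Lemma~\ref{L3} gives
\begin{equation}\label{JS}
J_N\le S_K+(N+2-K)E_K+\frac12\sum_{k<K}\|u_k\|^2\le\Big(1+\frac\delta2\Big)S_K+\frac\delta2E_0 .
\end{equation}

Take $X$ from Lemma~\ref{L4}, and set $y_k=X(r(k+1))$ for $k\ge-1$ and $s_k=\delta(k+1)$. By \eqref{zrec},
\[
\ip{g_k}{z_k-y_k}=\frac{\|z_k-y_k\|^2-\|z_{k+1}-y_k\|^2}{2s_k}+\frac{s_k}2\|g_k\|^2 .
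\]
Since $s_k=s_{k-1}+\delta$, the Cauchy--Schwarz inequality gives
\[
\frac{\|z_k-y_k\|^2}{s_k}\le\frac{\|z_k-y_{k-1}\|^2}{s_{k-1}}+\frac{\|y_k-y_{k-1}\|^2}\delta ,
\]
where the first term on the right is absent for $k=0$. The distances therefore telescope. Moreover, $\sum_k\|y_k-y_{k-1}\|^2\le r\int\|\dot X\|^2$ and $\alpha s_k/2\le\eta(k+\frac12)$. Combining Lemma~\ref{L2}, Lemma~\ref{L4} and \eqref{JS}, we obtain
\[
J_N\le\sum_j\beta_j\Big[b\sum_{k=1}^K\phi_j(rk)+\frac\delta2\Big]+\frac\Gamma2\int_0^\infty\|\dot X\|^2 .
\]
It remains to bound the bracket by $\Gamma(j+1)$. Note that $\delta<2$.
\begin{itemize}
\item Let $j\le N$ and $r\le1$. By monotonicity, $\sum_k\phi_j(rk)\le(j+\frac12)/r$. Also $\delta/2\le\Gamma/2$.
\item Let $j\le N$ and $r>1$. Write $j/r=l+\theta$ with $l$ an integer and $0\le\theta<1$. Then $\sum_k\phi_j(rk)\le l+(1-r(1-\theta))^+\le j/r$. Also $\delta/2\le\Gamma$.
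\item Let $j=N+1$. The bracket is $bK+\frac\delta2\le\frac\alpha{\alpha-1}(N+4)$. For $N\ge3$ we have $N+4\le\sqrt2(N+2)$, and \eqref{Gam} applies.
\end{itemize}
Hence $J_N\le\Gamma V_N$. As $N\to\infty$ we have $K\to\infty$ and $V_N\le V_\infty$, which gives the case $N=\infty$.
\end{proof}

The next theorem shows that no causal law can halve this ratio. It also determines the best constant in both limits.

\begin{theorem}\label{T4}
For every $\rho>0$,
\[
\max\{2,3\rho\}\le C(\rho)^2\le2+8\rho .
\]
For $\rho\ge\rho_0$, DCOC-S is $\sqrt{3\rho+9\rho_0/4}$-competitive. Consequently,
\[
C(\rho)=\sqrt2+O(\rho)\quad(\rho\to0),\qquad C(\rho)=\sqrt{3\rho}+O(\rho^{-1/2})\quad(\rho\to\infty).
\]
\end{theorem}
\begin{proof}
In view of Theorem~\ref{T3}, three bounds remain.

\emph{Step 1: $C(\rho)\ge\sqrt2$.} Let $\xi_k$ be the states of a causal law that always observes the germ of $-x$, and let $\xi(t)$ interpolate them linearly. On $F_a$, the law produces the same states up to the first index $K\le\infty$ with $\xi_K\ge a$. By convexity of $(a-x)^+$,
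\[
J_\infty\ge\sum_{k<K}\big[a-\xi_k+\tfrac12(\xi_{k+1}-\xi_k)^2\big]\ge I(a).
\]
Now apply Lemma~\ref{L1} and \eqref{rampV}.

\emph{Step 2: $C(\rho)\ge\sqrt{3\rho}$.} We use a smoothed maximum of affine functions, as in \cite{guzman}, with slopes and offsets chosen so that all time scales contribute equally. Fix an integer $\nu$ and let $x_0=0\in\mathbb R^{2\nu}$. For orthonormal vectors $e_0,\dots,e_{\nu-1}$ to be chosen, put
\[
b_j=\frac1{j+1}-\frac1{\nu+1}\quad(0\le j\le\nu),\qquad h_j=\frac{\sqrt\rho}{j+2}e_j\quad(j<\nu),\qquad h_\nu=0,
\]
\[
G_k(x)=\max_{j\le k}\big(b_j+\ip{h_j}x\big),\qquad F^{(k)}(x)=\min_w\Big[G_k(w)+\frac\rho2\|w-x\|^2\Big].
\]
The Moreau envelope $F=F^{(\nu)}$ satisfies Assumption~\ref{A1}, with $0\le F\le G_\nu$ and minimum value zero.

Let $k<\nu$, and suppose that $x\perp e_j$ for all $j\ge k$. The minimizer defining $F^{(k)}(x)$ is $w=x-\rho^{-1}\sum_{j\le k}\theta_jh_j$ for a probability vector $\theta$. Hence, for all $j>k$,
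\[
G_k(w)\ge b_k-\frac1{(k+2)^2}>b_{k+1}\ge b_j+\ip{h_j}w .
\]
The minimizer depends continuously on $x$, so $G_\nu(w)=G_k(w)$ also for nearby $x$. Since $G_\nu\ge G_k$, it follows that $F=F^{(k)}$ near $x$ and $F(x)>b_{k+1}$.

Given a causal law, choose $e_k$ orthogonal to $x_0,\dots,x_k,e_0,\dots,e_{k-1}$, and present the germ of $F^{(k)}$ at $x_k$. We have just shown that these answers agree with the final $F$. Therefore $J_\infty\ge\sum_{k<\nu}b_{k+1}=\ln\nu-O(1)$.

To bound $V_\infty$, set $c=(12\rho)^{-1/2}$ and
\[
\psi_j(\tau)=\begin{cases}\dfrac\tau{4c(j+1)^2},&\tau\le2c(j+1),\\[2mm]\dfrac1{j+1}-\dfrac c\tau,&\tau\ge2c(j+1),\end{cases}
\qquad y_k=-\sum_{j<\nu}\psi_j(k)\frac{h_j}{\|h_j\|^2}.
\]
The linear piece is tangent to the concave one, so $\psi_j(\tau)\ge\frac1{j+1}-\frac c\tau$ for all $\tau>0$. Thus $y_0=0$, $F(y_0)\le1$ and $F(y_k)\le(\frac ck-\frac1{\nu+1})^+$. Also $\int_0^\infty\dot\psi_j^2=1/(6c(j+1)^3)$. For fixed $\rho$ we obtain
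\[
V_\infty\le c\ln\nu+O(1)+\sum_{j<\nu}\frac{(j+2)^2}{12c\rho(j+1)^3}=\frac{\ln\nu}{\sqrt{3\rho}}+O(1).
\]
Letting $\nu\to\infty$ proves the bound.

\emph{Step 3: the ratio of DCOC-S.} Use the parameters of \eqref{stiff} and put $r=\sqrt{2\delta/3}\le2/3$. Fix $K$, and take $X$ from Lemma~\ref{L4} with $N=K$. Define
\[
\chi_k(\tau)=\min\{1,t_k^2/\tau^2\},\qquad\zeta(\tau)=X(r\tau),\qquad y_k=-\int_0^\infty\zeta\,d\chi_k=x_0+\int_0^\infty\chi_k\dot\zeta\,d\tau .
\]
Let $G(\tau)=\sum_{k<K}\chi_k(\tau)g_k$ and $\sigma_j=\sum_{j\le k<K}g_k$. Direct integration gives $q_{lk}=\int\chi_l\chi_k+\epsilon t_l$ for $l\le k$. Moreover,
\[
\sum_{k,l<K}\min\{t_k,t_l\}\ip{g_k}{g_l}=\tfrac12\|\sigma_0\|^2+\sum_{j\ge1}\|\sigma_j\|^2\ge\tfrac12\|\sigma\|_2^2 .
\]
Therefore
\begin{align*}
\sum_{k<K}\ip{g_k}{z_k-y_k}&\le\frac\delta2\sum_{k<K}q_{kk}\|g_k\|^2-\frac{\epsilon\delta}4\|\sigma\|_2^2-\int_0^\infty\Big[\frac\delta2\|G\|^2+\ip G{\dot\zeta}\Big]d\tau\\
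&\le\frac\eta3\sum_{k<K}t_k\|g_k\|^2-\frac{\epsilon\delta}4\|\sigma\|_2^2+\frac r{2\delta}\int_0^\infty\|\dot X\|^2 .
\end{align*}
Next let $A(\tau)=\sum_{k<K}(1-t_k^2/\tau^2)^+$. Comparison with an integral gives $A(\tau)\le\frac12+\frac{2\tau}3$. By Jensen's inequality, $\sum_{k<K}\bar F(y_k)\le\sum_j\beta_j\int\phi_j(r\tau)\,dA(\tau)$. For $j\le N$,
\[
\int\phi_j(r\tau)\,dA(\tau)=\int_j^{j+1}A(s/r)\,ds\le\frac12+\frac{2j+1}{3r}\le\frac{2(j+1)}{3r}.
\]
For $j=N+1$ the integral is $K$, and the last bound still holds. Lemma~\ref{L2} with $\alpha=3$ now gives
\begin{equation}\label{SS}
S_K\le\frac{V_N}r-\frac{3\epsilon\delta}8\|\sigma\|_2^2 .
\end{equation}

The negative term pays for the control energy. We use Hardy's inequality: taking running averages has norm at most $2$ on $\ell^2$. The number $q_{0k}$ and the increments of $q_{lk}$ in $l$ lie in $[0,3]$. Summation by parts with $g_l=\sigma_l-\sigma_{l+1}$ gives
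\[
\|z_k-x_0\|\le3\delta\Big(\sum_{l<k}\|\sigma_l\|+k\|\sigma_k\|\Big),\qquad1\le k\le K .
\]
For these $k$ put $a_k=3(z_k-x_0)/k-\eta g_{k-1}$. Since $\eta\le\frac72\delta$, we get $\|a\|_2\le(27+7)\delta\|\sigma\|_2$. Equation \eqref{avg} becomes $(k+3)(x_k-x_0)=k(x_{k-1}-x_0+a_k)$. Hence $\|x_k-x_0\|\le\sum_{j\le k}\|a_j\|$ and $\|u_{k-1}\|\le\|a_k\|+\frac3k\sum_{j\le k}\|a_j\|$. Using Hardy's inequality again, and then $\delta\le1/(2\rho)$,
\[
\frac12\sum_{k<K}\|u_k\|^2\le\frac{(7\cdot34)^2}2\delta^2\|\sigma\|_2^2\le\frac{14161}\rho\,\delta\|\sigma\|_2^2\le\frac{3\epsilon\delta}8\|\sigma\|_2^2 .
\]
Add this to \eqref{SS} and let $K\to\infty$. Then $J_\infty\le V_\infty/r$, and $r^{-2}=3\rho+9\rho_0/4$.
\end{proof}

\subsection{Quadratic Problems on Networks}
For quadratic objectives, the loss due to communication can be found exactly for every $\rho$.

\begin{theorem}\label{T5}
For every $\rho>0$,
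\[
C_{\rm q}(\rho)=\frac\pi{2\arctan(2/\sqrt\rho)},
\]
and DCOC-Q attains this ratio.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $H=\nabla^2F$, so that $0\preceq H\preceq\rho I$. By induction, DCOC-Q gives $x_k-x_*=P_k(H)(x_0-x_*)$. Both $J_\infty$ and $V_\infty$ split over an orthonormal eigenbasis, and the kernel of $H$ contributes nothing. It suffices to treat a scalar problem with $\bar F(x)=\mu x^2/2$, $0<\mu\le\rho$ and $x_0=1$.

Any trajectory $y_k$ with finite cost tends to zero, and
\[
\tfrac\mu2(y_k^2+y_{k+1}^2)+(y_k-y_{k+1})^2\ge\tfrac\mu4(y_k+y_{k+1})^2+(y_k-y_{k+1})^2\ge\sqrt\mu\,(y_k^2-y_{k+1}^2).
\]
Summing gives $2V_\infty\ge\mu/2+\sqrt\mu$.

In \eqref{poly} substitute $2\sin(\theta/2)=\xi\sqrt\mu$. Then $P_k(\mu)=\int_0^\pi\cos(k\theta)\varphi(\theta)d\theta$, where $\varphi$ is a probability density. On its support,
\[
\varphi(\theta)=\frac{\cos(\theta/2)}{\vartheta\sqrt\mu\,(1+\xi^2)}\le\frac{\sqrt\mu}{\vartheta\,(\mu+4\sin^2(\theta/2))}.
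\]
Also $P_k-P_{k+1}=\int_0^\pi2\sin(\theta/2)\sin((k+\frac12)\theta)\varphi\,d\theta$. Parseval's identity for the systems $\cos k\theta$ and $\sin((k+\frac12)\theta)$ yields
\[
2J_\infty=\frac\mu2+\frac\pi2\int_0^\pi\big(\mu+4\sin^2(\theta/2)\big)\varphi^2d\theta\le\frac\mu2+\frac\pi{2\vartheta}\sqrt\mu\le\frac\pi{2\vartheta}\,2V_\infty .
\]

\emph{Lower bound.} Take a path of $n$ agents with $p=1$, edge weights $1/3$ and $x_0=0$. Put $c=\rho/4$ and $\lambda=1/(3c)$. Let $f_1(y)=\frac c2(y-s)^2$ with $s=\pm1$, and let all other $f_i$ vanish. With the convention $x^0=s$,
\[
F(x)=\frac c2\sum_{i=0}^{n-1}(x^{i+1}-x^i)^2 .
\]
Thus $\min F=0$ and $\nabla^2F\preceq4cI=\rho I$. Both signs give the same $V_\infty$.

Let $x^\pm$ be the two trajectories of a one-hop protocol, and put $y=(x^+-x^-)/2$. By convexity and symmetry, the cost $J(y)$ of $y$ in the problem with $s=1$ is at most the larger of the two costs. We have $y_k^0=1$. Information about $s$ travels one edge per stage, so $y_k^i=0$ for $i\ge k+2$.

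Assign the value $y_k^i$ to the point $(i/\sqrt c,k)$, and interpolate bilinearly to a function $Y(\xi,t)$ on $[0,n/\sqrt c]\times[0,\infty)$. On each cell, each partial derivative is a convex combination of the slopes along two opposite edges. Hence
\[
J(y)\ge\frac{\sqrt c}2\iint\|\nabla Y\|^2d\xi\,dt .
\]
We now use the classical length--area argument. We have $Y=1$ on $\xi=0$ and $Y=0$ on $\sqrt c\,\xi=t+3$. These lines meet at $(0,-3)$ at the angle $\arctan(1/\sqrt c)=\vartheta$. For $3/\cos\vartheta\le\ell\le n/\sqrt c$, the arc of radius $\ell$ between them lies in the domain. By the Cauchy--Schwarz inequality, the integral of $\|\nabla Y\|^2$ along it is at least $1/(\vartheta\ell)$. Integrating in $\ell$ gives, for fixed $\rho$,
\[
J(y)\ge\frac{\sqrt c}{2\vartheta}\ln n-O(1).
\]

For comparison, let $\Phi(\xi,t)=\frac2\pi\arctan(t/\xi)$, and take $\hat y_k^i=\Phi(i/\sqrt c,k)$ for $i\ge1$ and $\hat y_k^0=1$. This trajectory starts at zero. For $i\ge1$ and $k\ge1$, respectively,
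\begin{align*}
\sum_{l\ge0}(\hat y_{l+1}^i-\hat y_l^i)^2&\le\int_0^\infty\Phi_t(i/\sqrt c,t)^2dt=\frac{\sqrt c}{\pi i},\\
c\sum_{j<n}(\hat y_k^{j+1}-\hat y_k^j)^2&\le\sqrt c\int_0^{n/\sqrt c}\Phi_\xi(\xi,k)^2d\xi\le\min\Big\{\frac{\sqrt c}{\pi k},\frac n{k^2}\Big\}.
\end{align*}
The state cost at $k=0$ is $c/2$. Summing gives $V_\infty\le\frac{\sqrt c}\pi\ln n+O(1)$. Letting $n\to\infty$ shows that the ratio is at least $\pi/(2\vartheta)$.
\end{proof}

\begin{remark}
Theorems~\ref{T3} and~\ref{T5} show that the best one-hop ratio for general convex objectives has order $\sqrt{1+\rho}$. Complete knowledge of the local functions and messages of unlimited length improve on the guarantee of DCOC by at most an absolute constant factor.
\end{remark}

\section{CONCLUSION}\label{s5}
The noncausal optimal control behind DOBOC can be matched by distributed gradient feedback, up to a factor independent of the dimension, the network and the condition number. In continuous time the best factor is $\sqrt2$, and it singles out the gain $2t$. In discrete time it grows from $\sqrt2$ to $\sqrt{3\rho}$, and higher derivatives improve neither limit. For quadratic problems with one exchange per stage, it is $\pi/(2\arctan(2/\sqrt\rho))$. As in \cite{xu}, the results concern the penalty form \eqref{pen} of \eqref{orig}. At intermediate $\rho$ we have determined $C(\rho)$ only within the factor $\sqrt{11/3}$, and its exact value remains open.

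\end{document}
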